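# The Sharp Horizon Dependence of Policy Loss in I-POMDP Lite

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans against a predicted strategy of another agent pays for the errors in that prediction. For I-POMDP Lite, Hoang and Low bounded this loss by the prediction error times a factor quadratic in the effective horizon $H$. Quadratic growth is unavoidable when the error is measured in total variation. We determine the growth for relative errors and show that it is decided by the rank of the agent's sensor. With $m\ge3$ states and discounted rewards, the worst-case loss per unit of relative error is $\Theta(H^{3/2})$ for every sensor of rank less than $m$. For every sensor of rank $m$ it is $O(H\log^{m-2}H\,\log\log H)$, and the exponent $m-2$ is exact whenever the sensor has positive entries. A nearly linear bound also holds for every finite horizon. The upper bounds need no mixing assumption, do not depend on the numbers of actions and observations, and allow the other agent to adapt to the whole history.

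## 1 Introduction

Planning among self-interested agents requires a model of what they will do, and such a model is rarely exact. In the I-POMDP Lite framework of Hoang and Low [1], our agent predicts the other agent's mixed strategy with a nested MDP and then solves the resulting POMDP. Their main guarantee [1, Theorem 4] assumes that each predicted action probability is wrong by at most $\epsilon_p$. It bounds the loss over $n$ steps by

$$2\epsilon_p|V|R_{\max}\left[\phi^{n-1}+\frac1{1-\phi}\left(1+\frac{3\phi|O|}{1-\phi}\right)\right],\tag{1}$$

where $V$ is the other agent's action set, $O$ is the observation set and $\phi$ is the discount factor. Eck et al. [2] prove a bound of the same form for many agents. With $H\approx1/(1-\phi)$, this is of order $\epsilon_pH^2$, whereas the total reward is of order $H$. So (1) is vacuous unless the error is below about $1/H$. Related guarantees fall into two groups.

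**Total-variation bounds.** The simulation lemma of Kearns and Singh [3] was sharpened for MDPs by Mastin and Jaillet [4] and by Lobel and Parr [5], whose bound on the value error is exactly tight. Sensitivity bounds for POMDPs appear in [6, 7]. Without further assumptions on the dynamics, the order $H^2$ cannot be lowered for this error measure.

**Relative-error bounds.** Suppose that probabilities are correct up to factors $1\pm\rho$ and that the $m$ states are fully observed. Solan [8] showed that values then change by only $O(m\rho H)$; see also [9]. This fails under partial observability, where the long-run value can be discontinuous even under perturbations that preserve supports [10].

Three difficulties stand between the second group and I-POMDP Lite:

- (a) **Infinitely many beliefs.** A bound proportional to the number of states says nothing about the belief MDP.
- (b) **Incorrect beliefs.** The wrong prediction also enters every belief update.
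- (c) **Persistent effects.** The other agent's actions drive the transitions, so it can push the state in a chosen direction for the entire horizon.

This paper resolves these difficulties and identifies the worst-case cost of a relative error (Section 3):

| Sensor | Loss per unit of relative error |
|---|---|
| Rank less than $m$, infinite horizon | $\Theta(H^{3/2})$ |
| Rank $m$, any horizon | $O(H\log^mH)$ |
| Rank $m\ge3$, positive entries, infinite horizon | $H(\log H)^{m-2+o(1)}$ |

Our quantitative rank condition is the observability condition of Even-Dar, Kakade and Mansour [11]. The one substantial outside result we use is the belief contraction theorem of Golowich, Moitra and Rohatgi [12, 13]. The new step is to show that optimality keeps the value process near a polylogarithmic number of levels. A discrete form of Tanaka's formula then bounds the total movement of that process. A similar potential argument is used for branching programs in [14].

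## 2 Intention-Aware POMDP

**I-POMDP Lite Formulation.** As in [1], a game has finite sets $S,U,V,O$ of states, our actions, the other agent's actions and observations. It also has transition probabilities $T(s,u,v,s')$, a sensor $Z(s',u,o)$, rewards $R(s,u,v)$, a discount factor $\phi\in(0,1)$ and a prior $b_0$. We write $m=|S|$ and scale the rewards to $[0,1]$.

At step $t$ the agents choose $u_t$ and $v_t$, our agent earns $R_t=R(s_t,u_t,v_t)$, and the state moves to $s_{t+1}$. Our agent then sees $v_t$ and $o_{t+1}$. Its history $h_t$ lists the actions and observations so far.

A *policy* $\sigma$ maps histories to $U$. A *strategy* $\pi$ of the other agent maps full histories $(h_t,s_0,\dots,s_t)$ to distributions on $V$. It is *stationary* if it depends on $s_t$ alone, which is the case treated in [1]. For $1\le n\le\infty$, let

$$J(\sigma,\pi)=\mathbb E\sum_{t<n}\phi^tR_t,\qquad H=\sum_{t<n}\phi^t .$$

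**I-POMDP Lite Planning.** Our agent has a stationary prediction $\hat\pi(s,v)$ and updates its belief by

$$b_{t+1}(s')\propto Z(s',u_t,o_{t+1})\sum_sT(s,u_t,v_t,s')\,\hat\pi(s,v_t)\,b_t(s).$$

Exact backups yield a policy $\hat\sigma$ that maximizes $J(\cdot,\hat\pi)$. We allow any maximizer. Its loss against the true strategy $\pi^*$ is

$$\delta_n=\sup_\sigma J(\sigma,\pi^*)-J(\hat\sigma,\pi^*).$$

This is the loss of the policy that the agent can actually execute. The proof in [1] instead supplies the policy with beliefs computed from the unknown $\pi^*$. Appendix B treats that variant.

## 3 Theoretical Analysis

We first separate the prediction error into a relative part and a remainder.

**Definition 1.** A strategy $\pi$ has *relative error* $\rho\in[0,1]$ if, at every full history with current state $s$, it gives each $v$ a probability within $\rho\,\hat\pi(s,v)$ of $\hat\pi(s,v)$. The strategy $\pi^*$ is *$(\eta,\rho)$-close* to $\hat\pi$ if some such $\pi$ is within total variation distance $\eta$ of $\pi^*$ at every full history.

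**Definition 2.** The sensor is *$\gamma$-observable*, for $0<\gamma\le1$, if

$$\sum_o\Big|\sum_sx(s)Z(s,u,o)\Big|\ge\gamma\|x\|_1\qquad\text{for all }u\in U,\ x\in\mathbb R^S .$$

Such a $\gamma$ exists exactly when every matrix $Z(\cdot,u,\cdot)$ has rank $m$.

**Theorem 1 (Policy Loss).** *If $\pi^*$ is $(\eta,\rho)$-close to $\hat\pi$, then for every prior*

$$\delta_n\le2\eta H^2+\rho HK,$$

*where $K$ may be taken to be any of the following:*

- *(a) $K=\sqrt{2H}$, with no assumption on the sensor.*
- *(b) $K=\gamma^{-4}\big(C\log(2mH)\big)^m$, with $C$ absolute, if the sensor is $\gamma$-observable.*
- *(c) $K=C_{m,\gamma}(\log H)^{m-2}\log\log H$, if the sensor is $\gamma$-observable and independent of the action, $n=\infty$, $m\ge3$ and $H\ge16$.*

The term $2\eta H^2$ and part (a) follow from standard coupling and entropy arguments. The new content lies in (b), (c) and the matching lower bounds.

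**Theorem 2 (Tightness).** *Fix any action-independent sensor on $m\ge2$ states, and let $n=\infty$. Each of the following holds for some game with that sensor, $|V|=2$ and a stationary $\pi^*$.*

- *(a) If the sensor has rank less than $m$, then for all $H\ge2$ and $\rho\in(0,1]$, relative error $\rho$ can cause $\delta_\infty\ge cH\min\{1,\rho\sqrt H\}$, with $c>0$ absolute.*
- *(b) If $m\ge3$ and the sensor has positive entries, then for all large $H$, a relative error $\rho\le C_m(\log\log H)^{m-1}/(\log H)^{m-2}$ can cause $\delta_\infty\ge H/3$.*
- *(c) For all $H>1$ and $\eta\in(0,1]$, an $(\eta,0)$-close strategy can cause $\delta_\infty\ge\frac13\min\{H,\eta H^2\}$.*

For an action-independent sensor $Z$, let $\mathcal L_Z(H)$ be the supremum of $\delta_\infty/\rho$. The supremum is over all games with sensor $Z$ and $\phi=1-1/H$, all predictions, all $\rho\in(0,1]$, and all true strategies with relative error $\rho$. The two theorems give the following at once.

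**Corollary 1 (Sensor Dichotomy).** *Let $m\ge3$ and $H\to\infty$. If $\operatorname{rank}Z<m$, then $\mathcal L_Z(H)=\Theta(H^{3/2})$. If $\operatorname{rank}Z=m$, then $\mathcal L_Z(H)=O(H\log^{m-2}H\log\log H)$. If $Z$ has rank $m$ and positive entries, then*

$$\mathcal L_Z(H)=H(\log H)^{m-2+o(1)}.$$

The proofs are in Appendix A.

## 4 Discussion

**Comparison with (1).** A prediction error $\epsilon_p$ makes $\pi^*$ $(|V|\epsilon_p/2,\,0)$-close. Theorem 1 therefore always gives $\delta_n\le|V|\epsilon_pH^2$, which is smaller than (1) by a factor of at least $2(1-\phi+3\phi|O|)$.

The order in $H$ improves when the other agent uses only actions that the prediction allows. A level-$k$ nested MDP prediction with uniform level weights has all its positive entries at least $1/(k|V|)$, for $k\ge1$. We may then take $\eta=0$ and $\rho=k|V|\epsilon_p$ whenever this is at most 1. For a fixed sensor of full rank, the loss becomes $k|V|\epsilon_p\,H\operatorname{polylog}H$.

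**Sensing.** A sensor that names the true state with probability at least $1-\kappa>1/2$ is $(1-2\kappa)$-observable. The ten-state test game of [1] with ten observations thus has $\gamma\ge0.6$. The sensor of their test game with eight observations lies on the other side of the dichotomy. Theorem 2(b) applies to arbitrarily accurate noisy sensors, so the logarithmic factors, which are absent from Solan's bound, appear under arbitrarily small noise.

**Limitations.** Like (1), our bounds concern exact planning. Parts (b) and (c) of Theorem 1 beat part (a) only when $H$ is large compared with $m$. The games in Theorem 2(b) use $\operatorname{polylog}H$ actions for our agent. We do not determine the power of $\log\log H$, or the exact power of $\log H$ for finite $n$.

## 5 Conclusion

The quadratic horizon factor in the loss of I-POMDP Lite is necessary for errors in total variation but not for relative errors. Relative errors cost $H^{3/2}$ in the worst case if the sensor confuses two distinct beliefs, and nearly $H$ otherwise. For positive sensors of full rank, the remaining factor is $(\log H)^{m-2+o(1)}$, whether the other agent is stationary or adaptive.

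## Appendix A: Proofs

Section A.1 fixes notation, Section A.2 bounds the effect of relative errors, and Section A.3 proves the theorems. Proposition 1, which gives Theorem 1(b), needs only Lemmas 1 and 2.

### A.1 Definitions

We let play continue forever. From step $n$ on, rewards are not counted and the other agent follows $\hat\pi$. Expanding the powers of $H$ gives

$$\sum_{t<n}\phi^t(t+1)\le H^2,\qquad\sum_{t<n}\phi^t\,\frac{t(t+1)}2\le H^3.\tag{2}$$

In A.1 and A.2 the sensor is $\gamma$-observable, $\pi$ has relative error $\rho$, and $\mathbb E$ and $\Pr$ refer to play under $(\sigma,\pi)$. The word *predicted* refers to play under $(\sigma,\hat\pi)$. Every possible trajectory has positive predicted probability. Hence $b_t$ is defined and $b_t(s_t)>0$ almost surely.

We use the following published result.

**Belief contraction** ([13, Theorem 6.2], from [12]). *There is an absolute constant $C_0\ge1$ with the following property. Consider a finite POMDP whose state-to-observation matrix $\mathbb O$ satisfies $\|\mathbb O^\top(b-b')\|_1\ge\gamma\|b-b'\|_1$ for all distributions $b,b'$. Fix any history-dependent policy and priors $\mu'\le a\mu$, and draw the initial state from $\mu'$. After $L\ge C_0\gamma^{-4}\log(a/\varepsilon)$ steps, the posteriors computed from $\mu'$ and $\mu$ have expected $\ell_1$ distance at most $\varepsilon$.*

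**Definition 3.** Let $\beta=1/(2mH^4)$, $L=\lceil C_0\gamma^{-4}\log(m/\beta^2)\rceil$ and $\theta=\rho L$.

**Definition 4.** A *record* $w$ lists the actions and observations of $L$ consecutive steps. Given a policy for these steps, $P_s(w,s')$ is the predicted probability of record $w$ and final state $s'$ from initial state $s$. We write $P_s(w)=\sum_{s'}P_s(w,s')$, $P_x=\sum_sx(s)P_s$ and $b_w=P_b(w,\cdot)/P_b(w)$.

**Definition 5.** For $r>1$, divide $[0,1]$ using the intervals $[0,\beta)$ and $[\beta r^i,\beta r^{i+1})$, $i\ge0$. Two distributions lie in the same *$r$-cell* if corresponding coordinates lie in the same interval. In that case $|b'-b|\le(r-1)b+\beta$ coordinatewise. A distribution on $k\le m$ points has a coordinate of at least $1/k$, so the number of $r$-cells is at most

$$k\Big(2+\frac{\log k}{\log r}\Big)\Big(2+\frac{\log(1/\beta)}{\log r}\Big)^{k-1}.\tag{3}$$

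The next two definitions, Lemmas 3–5 and Proposition 2 assume the setting of Theorem 1(c). There, $C$ denotes constants that depend only on $m$ and $\gamma$.

**Definition 6.** Let $w_*$ be the minimum over beliefs of the optimal predicted value. The *vector* $\alpha$ of a policy lists its predicted values from each initial state, minus $w_*$. All entries lie in $I_0=[-w_*,H-w_*]$.

For $y\in\mathbb R^S_{\ge0}$ let $W(y)=\max_\alpha\alpha\cdot y$, and call a maximizer *optimal at $y$*. The function $W$ is nonnegative, homogeneous and $H$-Lipschitz in $\ell_1$.

Both a reward and $(1-\phi)$ times a value lie in $[0,1]$. The Bellman equation therefore shows that the continuation vector $\alpha'$ and the next state $s'$ satisfy

$$|\alpha(s)-\text{predicted mean of }\alpha'(s')|\le1.\tag{4}$$

**Definition 7.** Write $Z_o$ for the column of the sensor at $o$, and multiply vectors coordinatewise. A *configuration* is a belief $p$ together with vectors $\alpha_o$ optimal at $pZ_o$, one for each $o$. Set

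$$\bar\alpha=\sum_oZ_o\alpha_o,\qquad D=\sum_o(pZ_o)\cdot|\alpha_o-\bar\alpha|,\qquad d=\min_{z\in I_0}\,p\cdot|\bar\alpha-z| .$$

Thus $D$ measures how much one observation moves the value, and $d$ measures how much the value varies across states.

### A.2 Intermediate Results

**Lemma 1.** *For every policy and belief $b$,*

$$\sum_sb(s)\,\varepsilon(s)\le2\beta^2,\qquad\text{where }\ \varepsilon(s)=\sum_w\|P_s(w,\cdot)-P_s(w)b_w\|_1 .$$

**Proof.** Regard the predicted model as a POMDP whose state $(s,u,v)$ includes the last joint action and emits $(o,u,v)$. Its observation matrix is block diagonal with blocks $Z(\cdot,u,\cdot)$, so belief contraction applies.

Fix arbitrary initial values of $(u,v)$. Take $\mu$ uniform on $S$ and $\mu'$ concentrated at $s$. If $\nu_w$ is the posterior computed from $\mu$, we obtain $\sum_w\|P_s(w,\cdot)-P_s(w)\nu_w\|_1\le\beta^2$. Averaging over $s\sim b$ gives $\sum_wP_b(w)\|b_w-\nu_w\|_1\le\beta^2$. The triangle inequality finishes the proof. $\square$

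Let $\mathcal G_t$ consist of $h_t$ and the states $s_0,\dots,s_{t-L}$, with no states if $t<L$. Let $f$ be a function of $\mathcal G_t$, $s_t$ and the next $L$ steps. Write $\hat E_tf$ for its mean when $\mathcal G_t$ is held fixed, $s_t$ is drawn from $b_t$, and play continues as predicted.

**Lemma 2.** *If $\theta\le1/12$, then every such $f$ satisfies*

$$|\mathbb Ef-\mathbb E\hat E_tf|\le6\theta\,\mathbb E\hat E_t|f|+56\,tH^{-4}\|f\|_\infty .$$

**Proof.** Given any full history, the ratio of the true to the predicted probability of up to $L$ further steps lies in $[1-\theta,e^\theta]\subset[1-2\theta,1+2\theta]$. After conditioning on the record, the ratio lies in $[1-3\theta,1+3\theta]$.

Let $q_t$ be the true law of $s_t$ given $\mathcal G_t$, and put

$$a_t=\sum_s\big(|q_t(s)-b_t(s)|-3\theta b_t(s)\big)_+,\qquad B_t=\{b_t(s_t)<\beta\}.$$

For $t<L$, the ratio bounds give $a_t=0$ and $\Pr(B_t)\le2m\beta$.

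For $t\ge L$, condition on the full history at time $t-L$, with state $s$ and belief $b$. We always have $\varepsilon(s)\le2$. Outside $B_{t-L}$, Lemma 1 gives $\varepsilon(s)\le2\beta$. The conditional probability of $B_t$ is at most

$$2\sum_{w,s'}P_s(w,s')\mathbf 1[b_w(s')<\beta]\le2\big(m\beta+\varepsilon(s)\big).$$

Hence $\Pr(B_t)\le\Pr(B_{t-L})+6m\beta$, and so $\Pr(B_t)\le6m\beta(t+1)$ for all $t$.

Put $q^0=P_s(w,\cdot)/P_s(w)$. Since $|q_t-q^0|\le3\theta q^0$, we have $a_t\le2\|q^0-b_w\|_1$. The conditional mean of $a_t$ is therefore at most $4\varepsilon(s)$, and

$$\mathbb Ea_t\le8\beta+8\Pr(B_{t-L})\le56m\beta t=28tH^{-4}.$$

Finally, given $\mathcal G_t$, first replace $\pi$ by $\hat\pi$ and then replace $q_t$ by $b_t$. The mean of $f$ changes by at most

$$2\theta\big((1+3\theta)\hat E_t|f|+a_t\|f\|_\infty\big)+3\theta\hat E_t|f|+a_t\|f\|_\infty\le6\theta\hat E_t|f|+2a_t\|f\|_\infty .$$

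Taking expectations proves the lemma. $\square$

The next lemma shows that one state can be ignored, which saves one dimension.

**Lemma 3.** *There is a state $s_\circ$ with the following property. Let $\alpha$ be optimal at $y\ge0$, and let $y^\circ$ be $y$ with coordinate $s_\circ$ set to zero. Then*

$$\alpha\cdot y^\circ\ge W(y^\circ)-CL\|y\|_1,\qquad y(s_\circ)\,|\alpha(s_\circ)|\le CL\|y\|_1 .$$

**Proof.** Let $b$ be a belief and $0\le x\le b$. Follow a policy optimal at $x$ for $L$ steps. By (4), Lemma 1 and $W\ge0$,

$$W(x)\le L+\sum_wW(P_x(w,\cdot))\le L+2\beta^2H+\sum_wP_x(w)W(b_w)\le2L+\sum_wP_b(w)W(b_w).$$

From $b$ we can play the same $L$ steps and then continue optimally. By (4), the last sum is therefore at most $W(b)+L$. Homogeneity now gives

$$W(x)\le W(y)+3L\|y\|_1\qquad(0\le x\le y).\tag{5}$$

Choose a belief $b$ with $W(b)=0$ and a state $s_\circ$ with $b(s_\circ)\ge1/m$. By (5), every vector satisfies $\alpha(s_\circ)\le3mL$. If $\alpha$ is optimal at $y$, then (5) also gives

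$$\alpha\cdot y^\circ+y(s_\circ)\alpha(s_\circ)=W(y)\ge W(y^\circ)-3L\|y\|_1 .$$

Both claims follow, because $\alpha\cdot y^\circ\le W(y^\circ)$ and $\alpha(s_\circ)\le3mL$. $\square$

**Lemma 4.** *Let $\ell=\lfloor\log_2L\rfloor$. There are nonempty sets $G_0,\dots,G_\ell\subset I_0$ with $|G_i|\le C(L/2^i)^{m-2}$ such that every configuration satisfies*

$$p\cdot\operatorname{dist}(\bar\alpha,G_0)\le C(D+L),\qquad p\cdot\operatorname{dist}(\bar\alpha,G_i)\le Ce^{2^i}(d+L)\quad(1\le i\le\ell),$$

*where distances are taken coordinatewise.*

**Proof.** Put $0$ in every $G_i$. Lemma 3 gives $p(s_\circ)|\bar\alpha(s_\circ)|\le CL$, which handles the coordinate $s_\circ$.

We may now assume $\lambda=\|p^\circ\|_1>0$. Then $x=p^\circ/\lambda$ is a distribution on $m-1$ points. Mark the quantities of a second configuration with primes. Lemma 3 gives

$$(\alpha_o-\alpha'_o)\cdot(xZ_o)\ge-CL\|pZ_o\|_1/\lambda .\tag{6}$$

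*The set $G_0$.* Suppose that $x$ and $x'$ share a $(1+\gamma/2)$-cell. Put $\Delta=\bar\alpha-\bar\alpha'$ and $\tau=(D+L)/\lambda\ge1$. By (6) and $x\le2x'+\beta$, the negative parts of the numbers $\Delta\cdot(xZ_o)$ sum to at most

$$CL/\lambda+D/\lambda+2D'/\lambda'+m\beta H\le C(\tau+\tau').$$

By Definition 2 and $\ell_1$–$\ell_\infty$ duality, there is $\psi\in[-1,1]^O$ with $\sum_o\psi(o)Z_o=-\gamma\operatorname{sgn}\Delta$. Summing with the weights $1+\psi(o)\in[0,2]$ yields

$$\Delta\cdot x-\gamma|\Delta|\cdot x\ge-C(\tau+\tau').$$

Exchanging the two configurations and using weights 1 yields $-\Delta\cdot x'\ge-C(\tau+\tau')$. We also have $\Delta\cdot(x-x')\le\frac\gamma2|\Delta|\cdot x+m\beta H$. Together these give $|\Delta|\cdot x\le C(\tau+\tau')$.

In each cell choose a reference configuration whose $\tau'$ is at most twice the infimum over that cell. Put the entries of its $\bar\alpha'$ in $G_0$. Every configuration in the cell then has $p^\circ\cdot|\Delta|\le C\lambda\tau=C(D+L)$.

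*The sets $G_i$ for $i\ge1$.* Suppose that $x$ and $x'$ share an $r$-cell, where $r=e^{2^i}$. Now put $\tau=(d+L)/\lambda$, and let $z,z'$ attain the minima defining $d,d'$. Summing (6) over $o$ gives

$$z+d/\lambda\ \ge\ \bar\alpha\cdot x\ \ge\ \bar\alpha'\cdot x-CL/\lambda\ \ge\ z'-rd'/\lambda'-m\beta H-CL/\lambda .$$

By symmetry, $|z-z'|\le Cr(\tau+\tau')$. Choose references as before and put their values $z'$ in $G_i$. Then $p^\circ\cdot|\bar\alpha-z'|\le d+Cr\lambda\tau\le Cr(d+L)$.

The cardinality bounds follow from (3) with $k=m-1$. $\square$

**Lemma 5.** *For each $\kappa\in(0,1)$ there is a set $G\subset I_0$ with $|G|\le C\kappa^{-1}L^{m-2}\log L$ such that every configuration satisfies*

$$p\cdot\operatorname{dist}(\bar\alpha,G)\le C\kappa\,(D+L+d/L).$$

**Proof.** Put $\epsilon_0=1$ and $\epsilon_i=e^{-2^{i+1}}/L$ for $1\le i\le\ell$. Starting from $I_0$, bisect an interval $I$ whenever

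$$|I|>\max\Big\{1,\ \max_{0\le i\le\ell}\epsilon_i\operatorname{dist}(I,G_i)\Big\}.$$

Let $G$ contain $\lceil1/\kappa\rceil+1$ equally spaced points, including the endpoints, from each final interval. Every $z\in I_0$ then satisfies

$$\operatorname{dist}(z,G)\le\kappa\Big(1+\sum_i\epsilon_i\operatorname{dist}(z,G_i)\Big).$$

The stated inequality follows from Lemma 4, since $\sum_{i\ge1}\epsilon_ie^{2^i}\le1/L$.

It remains to count the bisected intervals. Given such an $I$, pick $z_0\in G_0$ within $|I|$ of it. As long as $i<\ell$ and $\operatorname{dist}(z_i,G_{i+1})\le2^{-i}|I|$, move to a nearest point $z_{i+1}\in G_{i+1}$. The process stops at some $z_i\in G_i$ within $3|I|$ of $I$. Charge $I$ to the pair $(i,z_i)$.

If $i<\ell$, the stopping rule and the bisection rule give

$$2^{-i}|I|<\operatorname{dist}(z_i,G_{i+1})\le4|I|+\operatorname{dist}(I,G_{i+1})\le5|I|/\epsilon_{i+1}.$$

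So the pair is charged by intervals of at most $C(2^i+\log L)$ different lengths. The same holds for $i=\ell$, because there are at most $1+\log_2H\le C2^\ell$ lengths in all. At most eight intervals of any one length are close enough to $z_i$.

Since $m\ge3$, the number of bisections is at most

$$C\sum_{i=0}^\ell(L/2^i)^{m-2}(2^i+\log L)\le CL^{m-2}\log L.\qquad\square$$

**Proposition 1.** *Let $N$ be the number of $(5/4)$-cells of beliefs. For every $n$, the loss against $\pi$ is at most $400LN\rho H$.*

**Proof.** Fix any policy $\sigma$, and cut time into blocks $[jL,(j+1)L)$. Let $r_j$ be the discounted reward of block $j$. Let $c_j$ be the sum of $\phi^t$ over the steps $t<n$ of that block, and put $H_j=\sum_{i\ge j}c_i$. Then $0\le r_j\le c_j$ and $H_j\le c_jH$.

Let $W_t(b)$ be the optimal predicted value of $\sum_{t\le i<n}\phi^iR_i$ from belief $b$ at time $t$. The optimal $k$-step values $\hat V_k$ satisfy $\hat V_{k-1}\le\hat V_k\le\hat V_{k-1}+\phi^{k-1}$ and $(1-\phi)\hat V_{k-1}\le1-\phi^{k-1}$. Hence $0\le\hat V_k-\phi\hat V_{k-1}\le1$, which means

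$$0\le W_t-W_{t+1}\le\phi^t\qquad(t<n).\tag{7}$$

Define the value, its expected movement and the planning gap by

$$Y_j=W_{jL}(b_{jL}),\qquad M_j=\hat E_{jL}|Y_{j+1}-Y_j|,\qquad g_j=Y_j-\hat E_{jL}[r_j+Y_{j+1}]\ge0 .$$

Put $M=\sum_j\mathbb EM_j$ and $\Gamma=\sum_j\mathbb Eg_j$. Both are finite, and $\Gamma=0$ when $\sigma=\hat\sigma$.

Assume for now that $48\theta N\le1$. Apply Lemma 2 to $r_j+Y_{j+1}-Y_j$, which is bounded by $H_j$ in absolute value, and sum over $j$. By (2), the additive errors total at most $A=56/H$. Therefore

$$|J(\sigma,\pi)-Y_0+\Gamma|\le6\theta(H+M)+A.\tag{8}$$

*Step 1: $Y_j$ is near one of $N$ levels.* For a cell $Q$ let $z_j(Q)=\inf_{b'\in Q}W_{jL}(b')$. Suppose that $b=b_{jL}\in Q$.

Consider the policy that follows $\sigma$ during block $j$ and then plays optimally for $b_w$. Let $\alpha(s)\in[0,H_j]$ be its predicted value from state $s$. Then $\alpha\cdot b=Y_j-g_j$. Replacing $P_s(w,\cdot)$ by $P_s(w)b_w$ and using Lemma 1 gives

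$$b\cdot|\alpha-Y_j|\le c_j+M_j+2\beta^2H_j .$$

For $b'\in Q$ we have $|b'-b|\le b/4+\beta$ and

$$W_{jL}(b')\ge\alpha\cdot b'=Y_j-g_j+(b'-b)\cdot(\alpha-Y_j).$$

Since $m\beta H_j\le c_j/2$ and $\beta^2H_j\le c_j/4$, it follows that

$$0\le Y_j-z_j(Q)\le g_j+M_j/4+c_j.\tag{9}$$

*Step 2: bounding $M$.* For any cell $Q$ put $f_j=|Y_{j+1}-z_j(Q)|-|Y_j-z_j(Q)|$, so that $|f_j|\le|Y_{j+1}-Y_j|$. Jensen's inequality gives $\hat E_{jL}f_j\ge-g_j-c_j$. If $b_{jL}\in Q$, we use (9) and $f_j\ge|Y_{j+1}-Y_j|-2|Y_j-z_j(Q)|$ instead. In both cases,

$$\hat E_{jL}f_j\ge\tfrac12M_j\mathbf 1[b_{jL}\in Q]-2g_j-2c_j .$$

By (7), $|z_{j+1}(Q)-z_j(Q)|\le c_j$. Also $|Y_j-z_j(Q)|\to0$. Telescoping therefore gives $\sum_jf_j\le H$. Apply Lemma 2 to each $f_j$, and sum over $j$ and over the cells:

$$M/2\le N(2\Gamma+3H+6\theta M+A).$$

Thus $M\le4N(2\Gamma+3H+A)$, and the right side of (8) is at most $\Gamma+78\theta NH+2A$.

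Use the resulting upper bound on $J(\sigma,\pi)$ for arbitrary $\sigma$, and the lower bound for $\hat\sigma$. The loss is at most $156\theta NH+224/H$. This also holds when $48\theta N>1$, since the loss never exceeds $H$. For $\rho\ge H^{-2}$ the loss is therefore at most $380LN\rho H$.

*Step 3: small $\rho$.* The case $\rho=0$ is trivial, so let $0<\rho<H^{-2}$ and $x_0=H^{-2}/\rho$. For $0\le x\le x_0$, the strategy $\pi_x=\hat\pi+x(\pi-\hat\pi)$ has relative error $x\rho$. Put $F(x)=J(\sigma,\pi_x)-J(\hat\sigma,\pi_x)$. Then $F(0)\le0$ and $F(x_0)\le380LNx_0\rho H$.

The probability of a trajectory up to $v_t$ contains $t+1$ factors that are affine in $x$. The derivative of each factor has $\ell_1$ norm at most $\rho$ over $V$. Hence the second derivative of the mean of $R_t$ is at most $t(t+1)\rho^2$ in absolute value, and (2) gives $|F''|\le4\rho^2H^3$. Linear interpolation between $0$ and $x_0$ yields

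$$F(1)\le F(x_0)/x_0+2\rho^2H^3x_0\le(380LN+2)\rho H.\qquad\square$$

**Proposition 2.** *In the setting of Theorem 1(c),*

$$|J(\hat\sigma,\pi)-J(\hat\sigma,\hat\pi)|\le C\rho HL^{m-2}\log L .$$

**Proof.** Take $\sigma=\hat\sigma$. Let $G$ be given by Lemma 5, for a constant $\kappa$ chosen below. We may assume $\theta\le1/12$ and $\rho|G|\le1/8$, since otherwise the trivial bound $H$ suffices.

For $t\ge1$, the history just before $o_t$ defines a configuration. Its belief $p_t$ is the predicted law of $s_t$, and $\alpha_o$ is the continuation vector of $\hat\sigma$ after $o_t=o$. These vectors are optimal because $\hat\sigma$ is optimal after every history of positive predicted probability.

Let $X_t=\bar\alpha_t(s_t)$, where $\bar\alpha_0$ is the vector of $\hat\sigma$ itself. Put

$$\xi_t=|X_{t+1}-X_t|,\qquad e_t=\operatorname{dist}(X_t,G),\qquad M=\sum_{t\ge0}\phi^t\,\mathbb E\xi_t\le H^2 .$$

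Let $\mathcal F_t$ be the full history up to $s_t$, excluding $o_t$. Given $\mathcal F_t$, the true and predicted means of a function $f$ of the next step differ by at most $2\rho\,\mathbb E[\,|f|\mid\mathcal F_t]$.

The variable $R_t+\phi(X_{t+1}+w_*)-(X_t+w_*)$ has predicted conditional mean zero and absolute value at most $\xi_t+1$. Summing with weights $\phi^t$ gives

$$|J(\hat\sigma,\pi)-J(\hat\sigma,\hat\pi)|\le2\rho(M+H).\tag{10}$$

*Step 1: bounding $M$ by the distances $e_t$.* By (4),

$$|\mathbb E[X_{t+1}-X_t\mid\mathcal F_t]|\le1+2\rho\,\mathbb E[\xi_t\mid\mathcal F_t].$$

Let $\Phi(x)=\sum_{z\in G}|x-z|$. From $X_t$ to $X_{t+1}$, the term of a point nearest to $X_t$ increases by at least $\xi_t-2e_t$. Applying Jensen's inequality to the other terms gives

$$\mathbb E[\Phi(X_{t+1})-\Phi(X_t)]\ge\mathbb E\xi_t-2\mathbb Ee_t-|G|(1+2\rho\,\mathbb E\xi_t).$$

Since $0\le\Phi\le|G|H$ on $I_0$, the discounted sum of the left sides is at most $|G|H$. Hence

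$$\tfrac34M\le2|G|H+2\sum_t\phi^t\,\mathbb Ee_t.\tag{11}$$

*Step 2: bounding the distances by $M$.* Let $F\in[0,H]$ be a function of $\mathcal G_{t-1}$, $v_{t-1}$ and $s_t$. Let $\bar F$ be its average over $s_t\sim p_t$. Then $\hat E_{t-1}F=\hat E_{t-1}\bar F$. By Lemma 2, each of $\mathbb EF$ and $\mathbb E\bar F$ is at most three times the other plus $\omega_t=224tH^{-3}$. Note that $\sum_t\phi^t\omega_t\le224/H$.

We apply this comparison three times.

- For $F=e_t$, Lemma 5 gives $\mathbb Ee_t\le C\kappa\,\mathbb E[D_t+L+d_t/L]+\omega_t$.
- For $F=\sum_oZ_o(s_t)|\alpha_o(s_t)-X_t|$, we have $\bar F=D_t$. Jensen's inequality and (4) give $F\le1+2\mathbb E[\xi_t\mid\mathcal F_t]$. So $\mathbb ED_t\le3+6\mathbb E\xi_t+\omega_t$.
- For $t>L$ and $F=|X_t-X_{t-L-1}|$, the value $X_{t-L-1}$ is determined by $\mathcal G_{t-1}$, so $\bar F\ge d_t$. Hence $\mathbb Ed_t\le3\sum_{i=t-L-1}^{t-1}\mathbb E\xi_i+\omega_t$.

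For the remaining terms we use $e_0\le H$, and $d_t\le H$ when $t\le L$. Altogether,

$$\sum_t\phi^t\,\mathbb Ee_t\le C\kappa(M+LH)+CH,$$

with $C$ independent of $\kappa$. Choose $\kappa$ so that $2C\kappa\le1/4$. Then (11) gives $M\le C(|G|+L)H$, and (10) completes the proof. $\square$

### A.3 Main Theorems

**Proof of Theorem 1.** Let $\pi$ be as in Definition 1. For any policy, play under $\pi^*$ and under $\pi$ can be coupled to agree through $v_t$ with probability at least $1-(t+1)\eta$. By (2), $|J(\sigma,\pi^*)-J(\sigma,\pi)|\le\eta H^2$. It therefore suffices to bound the loss against $\pi$ by $\rho HK$.

*(a)* At each step, the relative entropy of $\pi$ with respect to $\hat\pi$ is at most their $\chi^2$ divergence, which is at most $\rho^2$. The chain rule, Pinsker's inequality, the Cauchy–Schwarz inequality and (2) give

$$|J(\sigma,\pi)-J(\sigma,\hat\pi)|\le\rho\sum_{t<n}\phi^t\sqrt{(t+1)/2}\le\rho H^{3/2}/\sqrt2 .$$

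The loss is at most twice this.

*(b)* Apply Proposition 1. We have $L\le C\gamma^{-4}\log(2mH)$, and (3) gives $N\le C^m\log^{m-1}(2mH)$, with $C$ absolute.

*(c)* We may assume $\rho\le1/2$. Proposition 2 bounds $J(\hat\sigma,\pi)$ from below. To bound $\sup_\sigma J(\sigma,\pi)$ from above, we let the other agent cooperate, using the common-information device of [15].

For each $s$, the distributions on $V$ with relative error $\rho$ form a polytope. Fix $\sigma$. Maximizing $J(\sigma,\cdot)$ over strategies with relative error $\rho$ is a discounted MDP with states $(h_t,s_t)$, whose actions are the vertices of these polytopes. It has an optimal solution that selects one vertex for each pair $(h_t,s)$.

Hence $J(\sigma,\pi)\le J^+$, where $J^+$ is the optimal value of an enlarged finite POMDP. In it, our agent chooses at each step an action $u$ together with one vertex for every state, and $v$ is drawn from the vertex of the current state.

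The proofs of Lemmas 1–5 and Proposition 2 never use that the prediction is independent of our agent's current action. Their constants do not depend on $|U|$. So they apply to the enlarged POMDP, with the chosen vertices as the prediction and $\hat\pi$ as the true strategy. The relative error is then at most $\rho/(1-\rho)\le2\rho$.

Against $\hat\pi$, an optimal enlarged policy acts as an ordinary policy and earns at most $J(\hat\sigma,\hat\pi)$. Proposition 2 therefore gives

$$J^+\le J(\hat\sigma,\hat\pi)+C\rho HL^{m-2}\log L .$$

Since $L\le C\log H$, part (c) follows. $\square$

**Proof of Theorem 2.** In parts (a) and (b), $V=\{-1,+1\}$ and $\hat\pi$ is uniform, which is the level-0 prediction of [1]. Unused states are unreachable.

*(a)* Take $x\ne0$ with $x^\top Z=0$. Its entries sum to zero. Its normalized positive and negative parts $\mu_+$ and $\mu_-$ have disjoint supports and induce the same observation law.

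Let $b_0=(\mu_++\mu_-)/2$. At each step, a state in the support of $\mu_\pm$ is redrawn from $\mu_\pm$, so the sign never changes. The action *bet* pays 1 if the sign is $+$ and 0 otherwise. The action *pass* pays $1/2+\iota$, for a small $\iota>0$. Under $\hat\pi$ the history is independent of the sign, so $\hat\sigma$ always passes.

Let $\pi^*$ play the sign with probability $(1+\rho)/2$. At step $t\ge1$, let $t'=2k+1$ be the largest odd number not exceeding $t$. Consider the policy that bets exactly when the first $t'$ values of $v$ have a positive majority.

If $\Pr(v=1)=(1+y)/2$, the probability of that majority increases with $y$. For $|y|\le1/\sqrt{t'}$, its derivative is

$$\frac{t'}2\binom{2k}k4^{-k}(1-y^2)^k\ge\frac{\sqrt{t'}}{4\sqrt2}.$$

At step $t$ the policy therefore earns at least $\frac12+\min\{1,\rho\sqrt{t'}\}/(8\sqrt2)$. The steps $t\ge H/2$ have total discount weight at least a constant times $H$. Taking $\iota$ small proves (a).

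*(b)* We encode the position of a long random walk in the orders of magnitude of the belief. Let $\zeta>0$ be the smallest sensor entry, and put

$$k=m-2,\quad B=\Big\lfloor\frac{\log H}{4k\log\log H}\Big\rfloor,\quad N=B^k,\quad\xi=N^{-3},\quad p=\frac{5N^2}{\zeta H},\quad\rho=\frac{3\log N}N .$$

For large $H$, the value $\rho$ satisfies the stated bound and $k\xi\le1$. Also $p\xi^{-B}\le1$, because $N^{3B+2}\le H^{3/4+o(1)}$.

*The game.* There are live states $0,\dots,k$ and an absorbing dead state with zero reward. Write each *position* $i\in\{0,\dots,N-1\}$ in base $B$, with digits $i_1,\dots,i_k$. Define $\mu_i(s)=\xi^{i_s+1}$ for $1\le s\le k$, and put the remaining mass on state 0. The prior is $\mu_0$. In a live state the actions are as follows.

- The action *rest* pays $1/2$ and redraws the state from $\mu_0$.
- An action $j\in\{0,\dots,N-1\}$ pays 1 and leads to death with probability $\kappa_j(s)$. Otherwise it redraws the state from $\mu_{j+v}$, with the index clipped to $[0,N-1]$.

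Here $\kappa_0(s)=p$ for all live $s$. For $j\ge1$ we set $\kappa_j(0)=0$ and $\kappa_j(s)=p\xi^{-j_s}$ for $s\ge1$.

*The policy $\hat\sigma$ always rests.* The last joint action determines the current position $i$. Given the history and survival, the law of the state is at least $\zeta\mu_i$. If $j>i$, some digit satisfies $j_s\ge i_s+1$. Hence every action $j>i$, and also the action $j=0$, kills with conditional probability at least $\zeta p$.

Let $F(i)=H/2+i(2N-1-i)$. This function is increasing in the position and is at most $H/2+N^2$. For $j\ge1$, the mean of $F$ at the clipped position $j+v$, with $v$ uniform, is $F(j)-1$. A predicted backup of $F$ at position $i$ therefore gives:

- exactly $1/2+\phi H/2=H/2$ for *rest*;
- at most $F(j)\le F(i)$ for $1\le j\le i$;
- at most $1+(1-\zeta p)(H/2+N^2)<H/2$ for all other $j$.

So $F$ bounds the optimal predicted value conditional on survival. At position 0 this value is $H/2$, and only *rest* attains it. Thus $\hat\sigma$ rests forever and earns $H/2$.

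*A better policy.* Let $\pi^*$ play $+1$ with probability $(1+\rho)/2$ in every state. Consider the policy that first plays $N-1$ and afterwards plays the current position.

Its first step kills with probability $kp\xi^{2-B}\le k\xi^2$. Later steps kill with probability $kp\xi$ at positive positions and $p$ at position 0.

The clipped walk has the invariant measure $i\mapsto\big(\frac{1-\rho}{1+\rho}\big)^{N-1-i}$, which dominates the point mass at $N-1$. At any time, the walk is therefore at 0 with probability at most $e^{-2\rho(N-1)}\le N^{-3}$. By (2), the policy earns at least

$$H-Hk\xi^2-H^2p(k+1)N^{-3}=H\Big(1-\frac k{N^6}-\frac{5(k+1)}{\zeta N}\Big).$$

This exceeds $5H/6$ for large $H$, which proves (b).

*(c)* We adapt the two-state example of [5]. Play starts in a live state, and the dead state is absorbing with zero reward. The action *safe* pays $1-\iota$ and keeps the agent alive. The action *risk* pays 1 and keeps it alive unless $v=+1$, in which case it pays 0 and kills.

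The prediction excludes $v=+1$, so $\hat\sigma$ plays *risk*. Let $\pi^*$ play $+1$ with probability $\eta$. Then

$$\delta_\infty\ge\frac{\eta H}{1-\phi+\phi\eta}-\iota H\ge\tfrac12\min\{H,\eta H^2\}-\iota H .$$

Taking $\iota$ small proves (c). $\square$

## Appendix B: Policies Supplied with the True Belief

Definition 5 in Appendix D of [1] applies the greedy rule of the predicted model to beliefs updated with a stationary $\pi^*$. The distinction between this variant and the executable policy is also drawn in [7].

The bound $2\eta H^2$, with $\eta=|V|\epsilon_p/2$, holds for this variant too, so (1) is improved under either reading. Fix a belief, an action and a continuation vector for each pair $(v,o)$. Replacing $\hat\pi$ by $\pi^*$ in the first step changes the resulting value by at most $\eta H$. Maximizing over the continuation vectors shows that, for each action, the true and predicted backups of $\hat V_{k-1}$ differ by at most $\eta H$. By induction, both the true optimal value and the value of the variant lie within $\eta H^2$ of $\hat V_n$.

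The better horizon dependence of Theorem 1 is false for this variant. Take a uniform hidden bit that never changes and an uninformative sensor. Our agent may wait or guess once, and both pay nothing immediately. A correct guess earns 1 at every later step, and a wrong guess earns nothing.

Predict that $v$ equals the bit with probability $(1+3/H)/2$, and let the true $v$ be uniform. For large $H$, the relative error is $\rho=\Theta(1/H)$. Since $\phi(1+3/H)>1$, the greedy rule waits at the uniform belief. The true belief stays uniform, so the variant waits forever and loses $\phi H/2=\Theta(\rho H^2)$. In the same game, Theorem 1(a) bounds the loss of the executable policy by $O(\sqrt H)$.
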